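\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CLS}{C_{LS}}

\title{A Short Proof of the Kullback--Leibler Error Bound for Generative Diffusion Models via the Backward Kolmogorov Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the total error theorem of Wu and Zhang. That theorem bounds the Kullback--Leibler (KL) error of the modified equation of the Euler--Maruyama sampler by an $\mathcal O(h^2)$ discretization term, a score term and an initialization term. We follow one bounded solution of the sampler's backward Kolmogorov equation along the forward process, integrate by parts once, and complete a square. The density of the sampler never appears, so the positivity, differentiability and boundary-flux conditions of the entropy production argument are not needed. The constant in the score term is halved. A chain-rule computation then gives the same bound for the Euler--Maruyama iterates themselves.
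\end{abstract}

\noindent\textbf{Key words.} Diffusion models, score-based generative models, Kullback--Leibler divergence, backward Kolmogorov equation, Euler--Maruyama scheme.

\smallskip
\noindent\textbf{AMS subject classifications.} 60J60, 65C30, 68T07, 94A17.

\section{Introduction}

A diffusion model consists of a process that turns data into noise and a sampler that tries to undo it \cite{Song}. The sampler starts from a Gaussian instead of the true terminal law, uses a learned score instead of the true one, and moves in steps of size $h$. Wu and Zhang \cite[Theorem~4.9]{WZ} represent the last effect by a modified stochastic differential equation (SDE), with solution $Y$, and show that
\begin{equation}\label{eq:intro}
\DKL(X_0\,\|\,Y_T)\le C_1(T)h^2+C_2\varepsilon^2+e^{-2T/\CLS}\DKL(\mu_0\,\|\,\rho_\infty).
\end{equation}
Here $X_0\sim\mu_0$ is the data, $\varepsilon$ is the $L^2$ score error, and $\rho_\infty=\mathcal N(0,I)$.

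Their proof differentiates the relative entropy between the densities of the two processes. This requires both densities to be positive and smooth, the time derivative of the entropy integrand to be dominated, and two fluxes involving the density ratio to vanish at infinity \cite[Assumption~3.1]{WZ}. These conditions concern the unknown density of the sampler, and they are asserted without proof in \cite[Remark~3.2]{WZ}.

In this work we replace the density ratio by the bounded function
\[
w(x,t)=\log\E\big[e^{\phi(Y_T)}\,\big|\,Y_{T-t}=x\big],
\]
where $\phi$ is a test function. The backward equation of a backward process runs forward in time, so It\^o's formula applies directly to $w(X_t,t)$. The outcome is an inequality whose supremum over $\phi$ is \eqref{eq:intro}. This route has three advantages.

\textbf{Fewer ingredients.} There is no sampler density, current velocity, time-reversal formula or derivative of a relative entropy. The only integration by parts is against a bounded $C^1$ vector field, and it is justified in one line.

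\textbf{The full statement.} We keep the hypotheses and the form of $C_1(T)$ from \cite{WZ}, and lower $C_2$ from $8\|A\|_{L^\infty}^2/r$ to $4\|A\|_{L^\infty}^2/r$. No result of \cite{WZ} is used. Besides It\^o's formula, the proof quotes only the two textbook facts in Section~\ref{sec:tools}.

\textbf{The actual sampler.} In \cite{WZ} the iterates are tied to $Y$ by a weak error estimate, which does not control a KL divergence. We show that an Euler--Maruyama step solves a backward Kolmogorov equation exactly. The same proof therefore covers the iterates (Section~\ref{sec:euler}). This extension is not needed for \eqref{eq:intro}.

\subsection{Relation to existing work}

The bound \eqref{eq:intro}, and the splitting of the forcing term in \eqref{eq:Phi} below, are due to Wu and Zhang \cite{WZ}. Earlier three-term bounds based on Girsanov's theorem are in \cite{Chen,CDG}. Entropy estimates between diffusions with unequal diffusion matrices go back to Bogachev, R\"ockner and Shaposhnikov \cite{BRS}, who argue with densities.

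The closest argument to ours is that of Qian, Ren and Wang \cite[Theorem~2.1]{QRW}. They combine the variational formula for entropy with the logarithm of one semigroup evaluated along another diffusion, in the tradition of \cite{BE}. We claim no priority for that method. Their two processes run in the same direction from the same law, and the drifts are compared in the supremum norm. Section~\ref{sec:comparison} adapts the computation to opposite directions, different initial laws and an $L^2$ score error. The use of opposite directions is what removes time reversal. Kolmogorov equations and their logarithmic transforms also appear in the study of diffusion models in \cite{HLC,BRU,MZK}.

For Euler schemes, KL bounds of order $h^2$ were proved in \cite{Mou,LWW}, with the arguments of the divergence in the other order, by estimating derivatives of the logarithm of the numerical density. For diffusion samplers, rates beyond the Girsanov rate were obtained in \cite{JZ,JZL} through the probability-flow ODE. Those results have different hypotheses and explicit dimension dependence, and ours do not imply them. Lemma~\ref{lem:euler} is a stochastic analogue of the exact embedding of a one-step ODE method in a rapidly forced equation \cite{FS}. We do not know an earlier source for it.

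\section{Background}

We write $Df$ for the Jacobian matrix of $f$, $B:\nabla^2=\sum_{i,j}B_{ij}\partial_i\partial_j$ (acting componentwise on vector fields), and $(\nabla\cdot B)_j=\sum_i\partial_iB_{ij}$. Matrix norms are operator norms. The class $C_b^k$ consists of the functions that are continuous and bounded together with their derivatives up to order $k$. A coefficient on $\R^n\times[0,T]$ is called \emph{regular} if it is continuous and its first and second derivatives in $x$ are continuous and bounded. A random variable inside $\DKL$ stands for its law.

\subsection{Forward diffusion process}

The forward process and its generator are
\[
\di X_t=b(X_t,t)\di t+\sigma(t)\di W_t,\quad X_0\sim\mu_0,\qquad
L_t=b\cdot\nabla+A:\nabla^2,\quad A=\tfrac12\sigma\sigma^T .
\]
Let $\rho_t$ be the density of $X_t$, and put $\|F\|_\rho^2=\int_0^T\E|F(X_t,t)|^2\di t$.

\begin{assumption}\label{as:forward}
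The drift $b$ is regular, $\sigma$ is $C^1$, and $A(t)\ge rI$ for some $r>0$. The Fisher integral is finite: $\|\nabla\log\rho\|_\rho^2\le M_T$.
\end{assumption}

For almost every $t$, the Cauchy--Schwarz inequality gives $\nabla\rho_t\in L^1$. If $V\in C_b^1(\R^n;\R^n)$, then $\rho_tV\in W^{1,1}$, so its divergence has integral zero. That is,
\begin{equation}\label{eq:ibp}
\E\,(\nabla\cdot V)(X_t)=-\E\,(V\cdot\nabla\log\rho_t)(X_t).
\end{equation}

\begin{assumption}\label{as:lsi}
The measure $\rho_\infty=\mathcal N(0,I)$ is invariant and satisfies the logarithmic Sobolev inequality with constant $\CLS$. Thus, for $t\in[0,T]$ and $\psi\in C_b^2$, we have $\int L_t\psi\di\rho_\infty=0$ and
\begin{equation}\label{eq:lsi}
\int\psi e^\psi\di\rho_\infty-m\log m\le\frac{\CLS}{2}\int e^\psi\,\nabla\psi\cdot A(t)\nabla\psi\di\rho_\infty,
\qquad m=\int e^\psi\di\rho_\infty .
\end{equation}
\end{assumption}

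By Gross's inequality \cite{Gross}, \eqref{eq:lsi} always holds with $\CLS=1/r$, so it serves only to name the constant.

\subsection{Backward diffusion process}

All coefficients are indexed by the forward time $t$. A sampler reads them at $t=T-\tau$, where $\tau$ is its own clock. Given a learned score $s$, the learned reverse SDE has noise coefficient $\sigma$ and drift
\[
f=-b+2As .
\]

\begin{assumption}\label{as:score}
We have $\|s-\nabla\log\rho\|_\rho\le\varepsilon$ and $f\in C_b^4(\R^n\times[0,T])$.
\end{assumption}

The derivative bounds in Assumptions \ref{as:forward} and \ref{as:score} are part of the setting of \cite[Theorem~4.9]{WZ}, whose proof takes $b$, $s$ and $f$ in $C_b^k$ with $k$ large.

The modified backward process is
\begin{equation}\label{eq:Y}
\di Y_\tau=f_h(Y_\tau,T-\tau)\di\tau+\sigma_h(Y_\tau,T-\tau)\di W_\tau,\qquad Y_0\sim\rho_\infty,
\end{equation}
where $f_h=f+hf_1$, $\sigma_h=\sigma+h\sigma_1$, $A_h=\frac12\sigma_h\sigma_h^T$, and
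\begin{equation}\label{eq:modified}
f_1=\pm\tfrac12\big(-\partial_tf+(Df)f+A:\nabla^2f\big),\qquad
\sigma_1=\pm\tfrac12\big(-\partial_t\sigma+(Df)\sigma\big).
\end{equation}
The upper sign is the one printed in \cite[(4.2)]{WZ}, rewritten in the forward clock. The lower sign is the one that matches the Euler scheme, as the equation $\dot x=x$ shows; see also \cite{Zyg}. Our proof covers both.

\subsection{Error measurement}\label{sec:tools}

We measure the error through the Donsker--Varadhan formula: for probability measures $\mu,\nu$ on $\R^n$,
\begin{equation}\label{eq:DV}
\DKL(\mu\,\|\,\nu)=\sup_{\phi\in C_b^2}\Big\{\int\phi\di\mu-\log\int e^\phi\di\nu\Big\}.
\end{equation}
The version with bounded continuous $\phi$ is \cite[Lemma~1.4.3]{DE}. Mollification and dominated convergence reduce it to $C_b^2$.

Test functions are propagated by Kolmogorov's equation \cite[Chapter~5, Sections~5--6]{Friedman}. Let $S$ solve an SDE with regular coefficients and generator $G_\tau$, and let $g\in C_b^2$. Then $U(x,\tau)=\E[g(S_T)\mid S_\tau=x]$ is of class $C^{2,1}$, the functions $U,\nabla U,\nabla^2U$ are bounded, and
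\begin{equation}\label{eq:kolmogorov}
\partial_\tau U+G_\tau U=0 .
\end{equation}
The boundedness holds because the first two derivatives of the flow have moments bounded uniformly in $x$. The size of these bounds will not enter any estimate.

\section{A comparison inequality for a pair of diffusion processes}\label{sec:comparison}

Consider a sampler with drift $c(x,t)$ and symmetric diffusion matrix $B(x,t)$, where $B$ is $C^1$ in $x$ with bounded gradient. Its distance from the learned reverse SDE is
\begin{equation}\label{eq:alpha}
\alpha(c,B)=\sup_{x,t}\big(|c-f|+|\nabla\cdot B|+\|B-A\|\big).
\end{equation}

\begin{theorem}[Comparison inequality]\label{thm:comparison}
Let Assumptions \ref{as:forward} and \ref{as:score} hold, with $B\ge\frac r2I$ and $\alpha=\alpha(c,B)<\infty$. Let $u>0$ be continuous on $\R^n\times[0,T]$ and of class $C^{2,1}$ on each interval of a finite partition of $[0,T]$. Suppose that $u,1/u,\nabla u,\nabla^2u$ are bounded and that, inside these intervals,
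\begin{equation}\label{eq:pde}
\partial_tu=c\cdot\nabla u+B:\nabla^2u .
\end{equation}
Then
\begin{equation}\label{eq:comparison}
\E\log u(X_0,0)\le\E\log u(X_T,T)+\frac{\alpha^2(T+M_T)+4\|A\|_{L^\infty}^2\varepsilon^2}{r}.
\end{equation}
\end{theorem}

\begin{proof}
The function $w=\log u$ is bounded, as are $\nabla w$ and $\nabla^2w$, and it satisfies $\partial_tw=c\cdot\nabla w+B:\nabla^2w+\nabla w\cdot B\nabla w$. Apply It\^o's formula to $w(X_t,t)$, and then \eqref{eq:ibp} with $V=(A+B)\nabla w$:
\begin{align*}
\E w(X_T,T)-\E w(X_0,0)
&=\int_0^T\E\big[(b+c)\cdot\nabla w+(A+B):\nabla^2w+\nabla w\cdot B\nabla w\big]\di t\\
&=\int_0^T\E\big[\Phi\cdot\nabla w+\nabla w\cdot B\nabla w\big]\di t
\ \ge\ -\frac1{2r}\|\Phi\|_\rho^2 ,
\end{align*}
where $\Phi=b+c-\nabla\cdot B-(A+B)\nabla\log\rho$. The stochastic integral has a bounded integrand, and all other terms are integrable because $b+c=2As+(c-f)$ has finite $\|\cdot\|_\rho$ norm. The last step uses $\Phi\cdot z+\frac r2|z|^2\ge-|\Phi|^2/(2r)$. Finally,
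\begin{equation}\label{eq:Phi}
\Phi=2A(s-\nabla\log\rho)+\big[(c-f)-\nabla\cdot B+(A-B)\nabla\log\rho\big],
\end{equation}
and the bracket has length at most $\alpha\max\{1,|\nabla\log\rho|\}$. Hence $\|\Phi\|_\rho^2\le8\|A\|_{L^\infty}^2\varepsilon^2+2\alpha^2(T+M_T)$.
\end{proof}

\section{Error analysis of the modified equation}

Theorem~\ref{thm:comparison} already accounts for the score error. We record the discretization and initialization errors and then assemble the bound.

\subsection{Discretization error}

By \eqref{eq:modified} and Assumption~\ref{as:score}, the fields $f_1$ and $\sigma_1$ are bounded and regular. Moreover $\nabla\cdot A=0$ and
\[
f_h-f=hf_1,\qquad A_h-A=\tfrac h2\big(\sigma\sigma_1^T+\sigma_1\sigma^T+h\sigma_1\sigma_1^T\big).
\]
So $f_h$ and $\sigma_h$ are regular, $\nabla A_h$ is bounded, and for $h$ in any fixed bounded range, say $h\le1$,
\begin{equation}\label{eq:K}
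\alpha(f_h,A_h)\le Kh .
\end{equation}
The constant $K$ depends only on $n$, $\|f\|_{C^2}$ and $\|\sigma\|_{C^1}$.

\subsection{Initialization error}

The next estimate is classical, and \cite[Proposition~4.8]{WZ} quotes it without proof. Since $L_t$ may be time dependent and non-symmetric, we include the standard hypercontractivity argument \cite{Gross,BE}.

\begin{proposition}\label{prop:init}
Under Assumptions \ref{as:forward} and \ref{as:lsi},
$\DKL(\rho_T\,\|\,\rho_\infty)\le e^{-2T/\CLS}\DKL(\mu_0\,\|\,\rho_\infty)$.
\end{proposition}

\begin{proof}
For $\phi\in C_b^2$, set
\[
p(t)=e^{2(T-t)/\CLS},\qquad\psi(x,t)=p(t)\,\E[\phi(X_T)\mid X_t=x],\qquad m(t)=\int e^{\psi}\di\rho_\infty .
\]
By \eqref{eq:kolmogorov}, $\partial_t\psi=-\frac2{\CLS}\psi-L_t\psi$, which grows at most linearly in $x$. Invariance applied to $e^\psi$ gives $-\int e^\psi L_t\psi\di\rho_\infty=\int e^\psi\nabla\psi\cdot A\nabla\psi\di\rho_\infty$. Therefore, by \eqref{eq:lsi},
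\[
pm\,\frac{\di}{\di t}\frac{\log m}{p}
=\int e^\psi\,\nabla\psi\cdot A\nabla\psi\di\rho_\infty-\frac2{\CLS}\Big(\int\psi e^\psi\di\rho_\infty-m\log m\Big)\ge0 .
\]
Together with \eqref{eq:DV}, this yields
\[
\E\phi(X_T)=\frac{\E\psi(X_0,0)}{p(0)}
\le\frac{\DKL(\mu_0\,\|\,\rho_\infty)+\log m(0)}{p(0)}
\le\frac{\DKL(\mu_0\,\|\,\rho_\infty)}{p(0)}+\log\int e^\phi\di\rho_\infty .
\]
Move the last term to the left and take the supremum over $\phi$.
\end{proof}

\subsection{Total error of the score-based generative model}

\begin{theorem}[Total error; cf.\ {\cite[Theorem~4.9]{WZ}}]\label{thm:main}
Let Assumptions \ref{as:forward}--\ref{as:score} hold, let $Y$ be the modified backward process \eqref{eq:Y}, and let $K$ be as in \eqref{eq:K}. If $A_h\ge\frac r2I$, then
\begin{equation}\label{eq:main}
\DKL(X_0\,\|\,Y_T)\le\frac{K^2(T+M_T)}{r}\,h^2+\frac{4\|A\|_{L^\infty}^2}{r}\,\varepsilon^2+e^{-2T/\CLS}\DKL(\mu_0\,\|\,\rho_\infty).
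\end{equation}
\end{theorem}

\begin{proof}
Fix $\phi\in C_b^2$ and let $u(x,t)=\E[e^{\phi(Y_T)}\mid Y_{T-t}=x]$. Then $u\ge e^{\inf\phi}$, and by \eqref{eq:kolmogorov} it satisfies the hypotheses of Theorem~\ref{thm:comparison} with $(c,B)=(f_h,A_h)$. At one end, $\log u(\cdot,0)=\phi$. At the other, \eqref{eq:DV} gives
\[
\E\log u(X_T,T)\le\DKL(\rho_T\,\|\,\rho_\infty)+\log\int u(\cdot,T)\di\rho_\infty
=\DKL(\rho_T\,\|\,\rho_\infty)+\log\E e^{\phi(Y_T)} .
\]
Thus \eqref{eq:comparison} implies
\[
\E\phi(X_0)-\log\E e^{\phi(Y_T)}\le\frac{K^2h^2(T+M_T)+4\|A\|_{L^\infty}^2\varepsilon^2}{r}+\DKL(\rho_T\,\|\,\rho_\infty).
\]
Take the supremum over $\phi$ and apply Proposition~\ref{prop:init}.
\end{proof}

\begin{remark}[Growth in $T$]\label{rem:T}
Suppose that the coefficient bounds are uniform in time. Then $K$ and $\|A\|_{L^\infty}$ are bounded independently of $T$, and the coefficient of $h^2$ is linear in $T+M_T$, as in \cite{WZ}. One can also remove $M_T$. We may assume $\DKL(\mu_0\,\|\,\rho_\infty)<\infty$. Applying \eqref{eq:DV} to test functions increasing to $|x|^2/4$ gives $\E|X_t|^2\le2n\log2+4\DKL(\rho_t\,\|\,\rho_\infty)$. By Proposition~\ref{prop:init} on $[0,t]$,
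\begin{equation}\label{eq:moment}
\int_0^T\E|X_t|^2\di t\le Q_T:=2nT\log2+2\CLS\DKL(\mu_0\,\|\,\rho_\infty).
\end{equation}
Since $s=(2A)^{-1}(b+f)$ grows at most linearly, we may take $M_T=2\varepsilon^2+2\|s\|_\rho^2=2\varepsilon^2+\mathcal O(1+T)$. If $Kh\le r$, the resulting term $2K^2h^2\varepsilon^2/r$ is at most $2\|A\|_{L^\infty}^2\varepsilon^2/r$. So \eqref{eq:intro} holds with $C_1(T)=\mathcal O(1+T)$ and $C_2=6\|A\|_{L^\infty}^2/r$.
\end{remark}

\section{Extension to the Euler--Maruyama iterates}\label{sec:euler}

Let $h=T/N$ and $t_k=kh$. Write $f^k=f(\cdot,t_k)$, $\sigma^k=\sigma(t_k)$ and $A^k=A(t_k)$. Indexed by forward time, the sampler is
\[
Z_N\sim\rho_\infty,\qquad Z_{k-1}=Z_k+hf^k(Z_k)+\sqrt h\,\sigma^k\xi_k,\qquad k=N,\dots,1,
\]
where the $\xi_k$ are standard Gaussian vectors, independent of each other and of $Z_N$. Its output is $Z_0$.

\subsection{An exact Kolmogorov equation for one step}

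We regard one step as a function of its length $\tau$. Assume $h\|Df\|_{L^\infty}\le\frac13$. For $t=t_{k-1}+\tau$ with $0<\tau\le h$, define
\begin{equation}\label{eq:exact}
J=I+\tau Df^k,\qquad B=J^{-1}A^kJ^{-T},\qquad c=J^{-1}\big(f^k-\tau B:\nabla^2f^k\big).
\end{equation}

\begin{lemma}\label{lem:euler}
For $g\in C_b^2$, the function
\[
u(x,t_{k-1}+\tau)=\E\,g\big(x+\tau f^k(x)+\sqrt\tau\,\sigma^k\xi_k\big),\qquad0\le\tau\le h,
\]
is $C^{2,1}$, has $u,\nabla u,\nabla^2u$ bounded, and solves \eqref{eq:pde} with the coefficients \eqref{eq:exact}. Moreover $B\ge\frac r2I$, the gradient of $B$ is bounded, and $\alpha(c,B)\le K'h$, where $K'$ depends only on $n$, $\|f\|_{C^2}$ and $\|\sigma\|_{C^1}$.
\end{lemma}

\begin{proof}
The function $v(y,\tau)=\E g(y+\sqrt\tau\sigma^k\xi_k)$ solves the heat equation $\partial_\tau v=A^k:\nabla^2v$, and it is continuous and bounded together with its first two derivatives in $y$. Since $u=v(x+\tau f^k(x),\tau)$, the chain rule gives
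\[
\nabla u=J^T\nabla v,\qquad
\nabla^2u=J^T(\nabla^2v)J+\tau\sum_i\partial_iv\,\nabla^2f^k_i,\qquad
\partial_tu=f^k\cdot\nabla v+A^k:\nabla^2v .
\]
This proves the regularity. As $JBJ^T=A^k$, it also gives
\[
\partial_tu-B:\nabla^2u=\big(f^k-\tau B:\nabla^2f^k\big)\cdot\nabla v=c\cdot\nabla u .
\]
From $\|J\|\le\frac43$ we get $B\ge\frac9{16}rI$. From $\|J^{-1}\|\le\frac32$ we see that
\[
J^{-1}-I=-\tau J^{-1}Df^k\qquad\text{and}\qquad\partial_j(J^{-1})=-\tau J^{-1}(\partial_jDf^k)J^{-1}
\]
are $\mathcal O(h)$. So are $f^k-f(\cdot,t)$ and $A^k-A(t)$. By \eqref{eq:exact}, the same then holds for $B-A$, $\nabla B$ and $c-f$.
\end{proof}

\subsection{Total error of the iterates}

\begin{theorem}\label{thm:euler}
Let Assumptions \ref{as:forward}--\ref{as:score} hold and let $h\|Df\|_{L^\infty}\le\frac13$. Then \eqref{eq:main} holds with $Z_0$ in place of $Y_T$ and $K'$ in place of $K$.
\end{theorem}

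\begin{proof}
Start from $u(\cdot,0)=e^\phi$, and define $u$ on $[t_{k-1},t_k]$ by Lemma~\ref{lem:euler} with $g=u(\cdot,t_{k-1})$, for $k=1,\dots,N$. Then $u\ge e^{\inf\phi}$, and $u$ satisfies the hypotheses of Theorem~\ref{thm:comparison}. By the Markov property, $u(x,t_k)=\E[e^{\phi(Z_0)}\mid Z_k=x]$, so $\int u(\cdot,T)\di\rho_\infty=\E e^{\phi(Z_0)}$. The rest is the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Drifts of linear growth]\label{rem:linear}
Replace $|c-f|$ by $|c-f|/(1+|x|)$ in \eqref{eq:alpha}. The bracket in \eqref{eq:Phi} then has length at most $\alpha\max\{1+|x|,|\nabla\log\rho|\}$. By \eqref{eq:moment}, the proof of Theorem~\ref{thm:comparison} goes through with $2T+2Q_T+M_T$ in place of $T+M_T$, and it does not use boundedness of $f$. With this change, Theorem~\ref{thm:euler} holds for every regular $f$ such that $|f|+|\partial_tf|\le C(1+|x|)$, with $K'$ depending on these bounds. Likewise, Theorem~\ref{thm:main} holds when $f$ is affine in $x$ and $C^1$ in $t$, as for Gaussian data under the Ornstein--Uhlenbeck process.
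\end{remark}

\begin{example}
The order $h^2$ is attained in the class of Remark~\ref{rem:linear}. Take $b=-x/2$, $\sigma=I$, $\mu_0=\rho_\infty$ and $s=-x$, so that the score and initialization errors vanish and $f=-x/2$. Then $Z_0\sim\mathcal N(0,\lambda I)$ with $\lambda=1+\frac h{4-h}\big(1-(1-h/2)^{2N}\big)$. As $h\to0$,
\[
\DKL(X_0\,\|\,Z_0)=\frac n2\Big(\frac1\lambda-1+\log\lambda\Big)\sim\frac{n(1-e^{-T})^2}{64}\,h^2 .
\]
\end{example}

\section{Conclusions}

The total error bound of \cite{WZ} follows from It\^o's formula for the logarithm of a bounded solution of a backward equation, one integration by parts, and one completed square. The argument sees the sampler only through the coefficients of that equation. For this reason it treats the modified SDE and the Euler--Maruyama chain in the same way.

\subsection{Outlook}

As in \cite{WZ}, the discretization constant depends on derivatives of the learned score, and we have not tracked its dependence on the dimension. The score error is also measured in continuous time and not on the grid. Lemma~\ref{lem:euler} relies on the noise being independent of the state, so multiplicative noise would need a further idea.

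\begin{thebibliography}{99}\small

\bibitem{BE} D.~Bakry and M.~\'Emery, \emph{Diffusions hypercontractives}, in S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math. 1123, Springer, 1985, pp.~177--206.

\bibitem{BRU} J.~Berner, L.~Richter, and K.~Ullrich, \emph{An optimal control perspective on diffusion-based generative modeling}, arXiv:2211.01364.

\bibitem{BRS} V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov, \emph{Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations}, J. Funct. Anal., 271 (2016), pp.~1262--1300.

\bibitem{Chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang, \emph{Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions}, ICLR, 2023; arXiv:2209.11215.

\bibitem{CDG} G.~Conforti, A.~Durmus, and M.~Gentiloni Silveri, \emph{KL convergence guarantees for score diffusion models under minimal data assumptions}, arXiv:2308.12240.

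\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.

\bibitem{FS} B.~Fiedler and J.~Scheurle, \emph{Discretization of homoclinic orbits, rapid forcing and ``invisible'' chaos}, Mem. Amer. Math. Soc., 119 (1996), no.~570.

\bibitem{Friedman} A.~Friedman, \emph{Stochastic Differential Equations and Applications, Vol.~1}, Academic Press, 1975.

\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math., 97 (1975), pp.~1061--1083.

\bibitem{HLC} C.-W. Huang, J.~H. Lim, and A.~Courville, \emph{A variational perspective on diffusion-based generative models and score matching}, NeurIPS, 2021.

\bibitem{JZ} N.~Jain and T.~Zhang, \emph{A sharp KL-convergence analysis for diffusion models under minimal assumptions}, arXiv:2508.16306.

\bibitem{JZL} Y.~Jiao, Y.~Zhou, and G.~Li, \emph{Optimal convergence analysis of DDPM for general distributions}, arXiv:2510.27562.

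\bibitem{LWW} L.~Li, M.~Wang, and Y.~Wang, \emph{Estimates of the numerical density for stochastic differential equations with multiplicative noise}, arXiv:2409.04991.

\bibitem{MZK} N.~Mimikos-Stamatopoulos, B.~J. Zhang, and M.~A. Katsoulakis, \emph{Score-based generative models are provably robust: an uncertainty quantification perspective}, NeurIPS, 2024.

\bibitem{Mou} W.~Mou, N.~Flammarion, M.~J. Wainwright, and P.~L. Bartlett, \emph{Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity}, Bernoulli, 28 (2022), pp.~1577--1601.

\bibitem{QRW} Z.~Qian, P.~Ren, and F.-Y. Wang, \emph{Entropy estimate for degenerate SDEs with applications to nonlinear kinetic Fokker--Planck equations}, arXiv:2308.16373.

\bibitem{Song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole, \emph{Score-based generative modeling through stochastic differential equations}, ICLR, 2021.

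\bibitem{WZ} H.~Wu and Z.~Zhang, \emph{A unified Kullback--Leibler divergence analysis of generative diffusion models via entropy production rate}, arXiv:2608.02406.

\bibitem{Zyg} K.~C. Zygalakis, \emph{On the existence and the applications of modified equations for stochastic differential equations}, SIAM J. Sci. Comput., 33 (2011), pp.~102--130.

\end{thebibliography}
\end{document}
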